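# A MINIMAX THEOREM FOR FIXED-FUNCTION ASYMPTOTICS AND THE LIMITS OF PREWHITENING FOR CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Prewhitening is justified by claims that hold at each fixed quantile function, with no requirement of uniformity. We determine which claims of this kind can be true, for i.i.d. data and integrated check loss, under boundedness conditions on the quantile function and the density. Consider any Borel property of the risk curve that is preserved by lowering the risk, by specified factors $1+o(1)$ in risk and sample size, and by adding $(\log n)^2/n$. On a Borel model that is a countable union of totally bounded sets, either one estimator has the property at every distribution, or there is one prior, independent of $n$, under which every estimator fails it almost surely. For polynomial rates slower than $1/n$, we give an entropy condition that is necessary and sufficient for removing the bias at every function without changing the order of the variance. On Hölder balls with normal errors, the minimax risk can be beaten at every function by an infinite factor if the smoothness is an integer, and the asymptotic minimax constant cannot be lowered at all otherwise. The dichotomy fails for estimation at a point.

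*Key words and phrases:* Bias reduction, least favorable prior, metric entropy, nonparametric quantile regression, prewhitening, superefficiency.

## 1. Introduction

Smoothers that correct a pilot estimate in a second stage have a long record; see Hjort and Glad (1995), Jones, Linton and Nielsen (1995) and Glad (1998). Su and Ullah (2008) brought the idea to conditional quantiles. With an oversmoothed nonparametric pilot, their prewhitening estimator has the asymptotic variance of the local linear estimator and no asymptotic bias. They conclude that it always reduces bias and is infinitely more efficient. Hengartner, Matzner-Løber, Rouvière and Burr (2009) obtain a similar bias reduction for conditional means.

Such claims fix the unknown function and then let $n$ grow. Minimax theory lets the worst function change with $n$, as do the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). Neither decides whether a fixed-function claim can be true. Indeed, Brown, Low and Zhao (1997) show that every function in a class can be a point of superefficiency. In the other direction, Barron and Hengartner (1998) bound the size of superefficiency sets, and Antos, Györfi and Kohler (2000) show that no prescribed sequence of smaller order than the minimax rate is attainable at every Hölder function. Bousquet et al. (2021) classify fixed-distribution rates for arbitrary classes, but in noiseless classification.

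In this paper we ask when an estimator can be improved at every function and, more generally, which asymptotic risk properties can hold at every function. The main theorem says that there is only one obstruction: a single prior under which all estimators fail almost surely. Thus, if for each prior some estimator has the property with positive probability, then one estimator has it everywhere. This is an asymptotic counterpart of the minimax and complete class theorems of Wald (1950).

The results go beyond the earlier work in three ways. First, both the model and the property are general. The property may concern a rate, an exact constant, a subsequence of sample sizes, or a benchmark that depends on the unknown distribution. Second, we obtain a necessary and sufficient condition for free bias removal, and a prewhitening step that applies to any estimator. Third, we determine the best fixed-function constant on Hölder balls with normal errors. It is either zero or the full minimax constant.

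The closest ideas known to us come from coding theory. B. Ryabko (1986) and Athreya, Hitchcock, Lutz and Mayordomo (2007) identify asymptotic compression rates with Hausdorff and packing dimension. Merhav and Feder (1995) prove a strong converse under a capacity-achieving prior, and D. Ryabko (2019) shows that Bayesian mixtures attain the best asymptotic log loss. Our proof adapts the duality between the modulus of Fuglede (1957) and probability measures, due to Ambrosio, Di Marino and Savaré (2015).

Su and Ullah treat mixing data and estimation at a point. We treat independent data and integrated loss, and we show that the second restriction cannot be dropped. Section 2 contains the general theory, Section 3 applies it to smoothness and shape classes, and Section 4 considers estimation at a point. Proofs are in Section 5.

## 2. Estimation at Every Fixed Function

### 2.1. The model and a general prewhitening estimator

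We observe $(X_t,Y_t)$, $t=1,\dots,n$, with $X_t\in\mathcal X=[0,1]^d$. Fix $\tau\in(0,1)$ and put $\rho_\tau(z)=z(\tau-1(z\le0))$. Let $\mathcal G$ be the set of measurable functions $\mathcal X\to[-1,1]$, and let $\|\cdot\|$ be the $L^2(\mathcal X)$ norm.

Fix $0<c_0<C_0$. Let $\mathcal P_0$ be the set of laws $P$ of $(X,Y)$ with a Lebesgue density $p$ such that

- $c_0\le p\le C_0$ on $\mathcal X\times[-1,1]$;
- the density of $X$ is at most $C_0$;
- the conditional $\tau$-quantile $q_P$ belongs to $\mathcal G$.

We use the metric $\|p-p'\|_1$ on $\mathcal P_0$. For $q\in\mathcal G$, let $P_q$ be the law with $X$ uniform and $Y=q(X)+\varepsilon$, where $\varepsilon\sim N(-z_\tau,1)$ is independent of $X$ and $z_\tau=\Phi^{-1}(\tau)$. We take $c_0$ small and $C_0\ge1$, so that every $P_q$ is in $\mathcal P_0$. For $\mathcal Q\subset\mathcal G$, the normal model and the full model are
$$\mathcal N(\mathcal Q)=\{P_q:q\in\mathcal Q\},\qquad \mathcal F(\mathcal Q)=\{P\in\mathcal P_0:q_P\in\mathcal Q\}.$$

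The loss of $g\in\mathcal G$ is its excess check loss,
$$\ell_P(g)=E_P\big[\rho_\tau(Y-g(X))-\rho_\tau(Y-q_P(X))\big]=\int_{\mathcal X}\int_{q_P(x)}^{g(x)}(g(x)-y)\,p(x,y)\,dy\,dx .$$
It is convex in $g$, lies in $[0,2]$, and satisfies
$$\tfrac12c_0\|g-q_P\|^2\le \ell_P(g)\le\tfrac12C_0\|g-q_P\|^2. \tag{2.1}$$

An estimator is a sequence $T=(T_n)$, where $T_n$ is a measurable $\mathcal G$-valued function of $n$ observations. Its risk is $R_n(T,P)=E_P\ell_P(T_n)$. By convexity, auxiliary randomization can be averaged out without increasing the risk. The bias and integrated variance are
$$b_n=E_PT_n-q_P,\qquad v_n=E_P\|T_n-E_PT_n\|^2 .$$

For large $n$ put
$$\eta_n=(\log n)^{-1/3},\qquad m_n=n-\lceil n\eta_n\rceil,\qquad \delta_n=(\log n)^2/n .$$
Given any estimator $T$, define its prewhitened version $\widetilde T$ in two steps.

1. *For each $k\le m_n$, form $k$ disjoint blocks of size $\lfloor m_n/k\rfloor$ from the first $m_n$ observations. Let $\bar T_k$ be the average of the $k$ block estimates.*

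2. *Divide $\mathcal X$ into $J^d$ equal cubes, where $J=\lfloor(\log n)^{1/(4d)}\rfloor$. Consider all functions $\bar T_k+g$, truncated to $[-1,1]$, where $g$ is constant on each cube with values in $n^{-1}\mathbb Z\cap[-2,2]$. Let $\widetilde T_n$ be the one with the least check loss on the remaining $n-m_n$ observations.*

**Remark 1.** The average $\bar T_k$ is tuned for sample size about $n/k$, so it plays the role of an oversmoothed pilot. Step 2 is a quantile regression of its residuals. Gains from block averaging are studied by Banerjee, Durot and Sen (2019). Our tuning sequences are chosen to keep the proofs simple, not for practical use.

### 2.2. Asymptotic theory

A *risk property* on a model $\mathcal P$ is a set $W\subset\mathcal P\times[0,2]^{\mathbb N}$. We say that $T$ *has $W$ at $P$* if $(P,(R_n(T,P))_{n\ge1})\in W$. We use the following assumptions, of which A1 is in force throughout.

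(A1) The observations are i.i.d. with a law in a nonempty set $\mathcal P\subset\mathcal P_0$.

(A2) $\mathcal P$ is a Borel subset of $L^1$ and a countable union of totally bounded sets.

(A3) $W$ is Borel. If $(P,r)\in W$ and $r'_n\le(1+\eta_n)r_{m_n}+\delta_n$ for all large $n$, then $(P,r')\in W$.

(A4) The benchmark $s_n(P)>0$ is Borel in $P$. For each $P$, $s_{m_n}(P)/s_n(P)\to1$ and $\delta_n/s_n(P)\to0$.

Assumption A2 holds for the set of all $P\in\mathcal P_0$ whose density is Hölder continuous of some order and has a finite moment of some order. It also holds for $\mathcal N(\mathcal Q)$ when $\mathcal Q$ is Borel and a countable union of totally bounded subsets of $L^2$, because $q\mapsto P_q$ is injective and Lipschitz.

Assumption A3 says that smaller risk is better and that negligible changes do not matter. Under A4, it holds for each of
$$r_n=o(s_n(P)),\qquad r_n=O(s_n(P)),\qquad \limsup_n\frac{r_n}{s_n(P)}\le a,\qquad \liminf_n\frac{r_n}{s_n(P)}\le a,$$
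and for the last two with strict inequality. The convergence in A4 need not be uniform in $P$.

The main theorem is as follows.

**Theorem 2.1.** *Under Assumptions* A1–A3, *exactly one of the following holds.*

(a) *Some estimator has $W$ at every $P\in\mathcal P$.*

(b) *There is a probability measure $\Pi$ on $\mathcal P$ such that every estimator fails to have $W$ at $\Pi$-almost every $P$.*

**Remark 2.** The prior in (b) depends on neither $n$ nor the estimator. So any true lower bound of the form "for each estimator there is a bad distribution" can be proved with one prior. The theorem is an existence result, and the estimator in (a) is not explicit.

**Remark 3.** Let $S$ be an estimator whose risk satisfies A4, and take $s_n(P)=R_n(S,P)$. Either some estimator is infinitely more efficient than $S$ at every $P$, or there is a prior under which any estimator is so only on a null set. The same holds for the weaker improvement $\limsup_n R_n(T,P)/R_n(S,P)<1$. An estimator that cannot be beaten everywhere is therefore unbeatable almost everywhere for some fixed prior.

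We next compare the fixed-function constant with the asymptotic minimax constant:
$$V(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\limsup_n\frac{R_n(T,P)}{s_n(P)},\qquad 
M(\mathcal P)=\limsup_n\inf_T\sup_{P\in\mathcal P}\frac{R_n(T,P)}{s_n(P)} .$$

**Theorem 2.2.** *Under Assumptions* A1 *and* A4, *the infimum defining $V(\mathcal P)$ is attained, and*
$$V(\mathcal P)=\inf\Big\{\sup_{k\ge1} M(\mathcal P_k):\ \mathcal P=\bigcup_{k\ge1}\mathcal P_k\Big\}. \tag{2.2}$$
*If* A2 *also holds, then for each $0\le a<V(\mathcal P)$ there is a prior under which every estimator has $\limsup_nR_n(T,P)/s_n(P)>a$ almost surely.*

The next theorem shows what the estimator of Section 2.1 achieves.

**Theorem 2.3.** *Let $T$ be any estimator.*

(i) *There is an $n_0$, depending only on $d,c_0,C_0$, such that for all $n\ge n_0$ and $P\in\mathcal P_0$,*
$$R_n(\widetilde T,P)\le(1+\eta_n)R_{m_n}(T,P)+\delta_n.$$

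(ii) *Fix $P$, and let $s_n$ be regularly varying with index in $(-1,0)$. If $v_n=O(s_n)$ and $\{b_n/\sqrt{s_n}\}$ is relatively compact in $L^2$, then $R_n(\widetilde T,P)=o(s_n)$.*

**Remark 4.** The compactness condition holds whenever the bias has an expansion $b_n=\sqrt{s_n}\,b+o(\sqrt{s_n})$ in $L^2$. Neither $s_n$ nor $b$ needs to be known. The case $b=0$ is included, so an estimator whose bias has already been removed can be improved again by an infinite factor, provided its variance is of exact order $s_n$.

Finally, we characterize the classes on which bias removal is free. For $A\subset\mathcal G$, let $N(\epsilon,A)$ be the least number of closed $L^2$ balls of radius $\epsilon$, centered in $A$, that cover $A$. For $\kappa>0$ put
$$e_\kappa(A)=\limsup_{\epsilon\to0}\epsilon^\kappa\log N(\epsilon,A),\qquad 
e^*_\kappa(\mathcal Q)=\inf\Big\{\sup_ke_\kappa(A_k):\ \mathcal Q=\bigcup_{k\ge1}A_k\Big\}.$$
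The passage from $e_\kappa$ to $e_\kappa^*$ is the one that leads from box dimension to packing dimension (Tricot (1982)).

**Theorem 2.4.** *Let $\mathcal Q\subset\mathcal G$ be nonempty, $\mathcal N(\mathcal Q)\subset\mathcal P\subset\mathcal F(\mathcal Q)$, and $s_n=n^{-2/(2+\kappa)}$. For a constant $C=C(\kappa,c_0,C_0)$,*
$$C^{-1}e^*_\kappa(\mathcal Q)^{2/(2+\kappa)}\le V(\mathcal P)\le C\,e^*_\kappa(\mathcal Q)^{2/(2+\kappa)}. \tag{2.3}$$
*Moreover, the following are equivalent.*

(i) *Some estimator has $v_n=O(s_n)$ and $\|b_n\|^2=o(s_n)$ at every $P\in\mathcal P$.*

(ii) *Some estimator has risk $o(s_n)$ at every $P\in\mathcal P$.*

(iii) $e^*_\kappa(\mathcal Q)=0$.

## 3. Smoothness and Shape Classes

Write $\beta=l+\alpha$, with $l\ge0$ an integer and $0<\alpha\le1$. Let $\mathcal H(\beta,L)$, $L>0$, be the set of $q\in C^l(\mathcal X)$ with $\|q\|_\infty\le1$ and
$$[q]\equiv\max_{|\nu|=l}\ \sup_{x\ne x'}\frac{|D^\nu q(x)-D^\nu q(x')|}{|x-x'|^\alpha}\le L .$$

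**Theorem 3.1.** *Let $s_n=n^{-2\beta/(2\beta+d)}$, and let $V$ and $M$ be the constants of the normal model over $\mathcal H(\beta,L)$. Then $0<M<\infty$.*

(i) *If $\beta$ is an integer, then $V=0$. In fact, one estimator has risk $o(s_n)$ at every $P\in\mathcal P_0$ with $q_P\in\bigcup_{L>0}\mathcal H(\beta,L)$.*

(ii) *If $\beta$ is not an integer, then $V=M$. For each $0\le a<M$ there is a prior on $\mathcal H(\beta,L)$ under which every estimator has $\limsup_nR_n(T,P_q)/s_n>a$ almost surely.*

**Theorem 3.2.** (i) *One estimator has risk $o(n^{-4/(d+4)})$ at every $P\in\mathcal P_0$ whose quantile function is convex and Lipschitz.*

(ii) *Let $\mathcal Q\subset\mathcal G$ be a nonempty closed convex subset of $L^2$, and let $t_n>0$ be any sequence. If some estimator has risk $O(t_n)$ at each $P_q$, $q\in\mathcal Q$, then the minimax risk over $\mathcal N(\mathcal Q)$ is $O(t_n)$.*

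**Remark 5.** Su and Ullah (2008) assume Lipschitz second derivatives, which is the integer case $\beta=3$. Their squared error at a point approaches the order $n^{-6/(d+6)}$. In our setting the integrated risk can be made $o(n^{-6/(d+6)})$ at every such function. By Theorem 3.2(ii), no prescribed sequence of smaller order can replace this $o(\cdot)$. At $\beta=2.9$ or $\beta=3.1$, not even the minimax constant can be improved.

Theorem 3.1(i) extends to quantiles the Sobolev superefficiency of Brown, Low and Zhao (1997). To our knowledge, the exact equality in Theorem 3.1(ii) and the result for convex functions are new.

## 4. Estimation at a Point

Theorem 2.1 depends on the loss. Let $x_0$ be an interior point of $\mathcal X$, and let $\mathcal Q_2$ be the closed unit ball of $C^2(\mathcal X)$. Here $\|\cdot\|_{C^l}$ denotes the largest sup norm of the derivatives of order at most $l$.

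**Theorem 4.1.** *In the model $\mathcal N(\mathcal Q_2)$, consider the property*
$$E_{P_q}\big(T_n(x_0)-q(x_0)\big)^2=o(n^{-4/(d+4)}).$$
*For every prior on $\mathcal Q_2$, some estimator has this property almost everywhere. No estimator has it everywhere.*

Both alternatives of Theorem 2.1 thus fail for this loss. The second assertion rests on the constrained risk argument of Brown and Low (1996); see also Cai and Low (2005).

## 5. Proofs of the Theorems

We have $\ell_P(g)=\sup_{g'\in\mathcal G}E_P[\rho_\tau(Y-g(X))-\rho_\tau(Y-g'(X))]$, and the integrand is bounded by 2. Hence, for every estimator,
$$|R_m(T,P)-R_m(T,P')|\le2(m+1)\|p-p'\|_1 . \tag{5.1}$$
The Kullback–Leibler divergence between $P_q$ and $P_{q'}$ is $\|q-q'\|^2/2$. By Pinsker's inequality, $R_m(T,P_q)$ is continuous in $q\in L^2$.

We begin with two lemmas. The first is a standard hold-out inequality; see Massart (2007).

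**Lemma 5.1.** *Let $\widehat g$ minimize the check loss of $u$ observations over $g_1,\dots,g_K\in\mathcal G$, and let $D=2C_0/c_0$. For $0<\eta\le1$,*
$$E_P\ell_P(\widehat g)\le(1+\eta)\min_j\ell_P(g_j)+\frac{4D\log K}{\eta u}.$$

**Proof.** Let $Z_j=\rho_\tau(Y-g_j(X))-\rho_\tau(Y-q_P(X))$, with mean $\ell_j=\ell_P(g_j)$ and sample mean $\bar Z_j$. Then $|Z_j|\le2$ and $EZ_j^2\le C_0\|g_j-q_P\|^2\le D\ell_j$. Take $\lambda=\eta/(2D)\le1/4$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$Ee^{-\lambda Z_j}\le\exp\{-\lambda(1-\eta/2)\ell_j\}.$$
Jensen's inequality then gives $E\max_j\{(1-\eta/2)\ell_j-\bar Z_j\}\le(\log K)/(\lambda u)$. As $\widehat g$ minimizes $\bar Z_j$,
$$(1-\eta/2)E\ell_P(\widehat g)\le\min_j\ell_j+\frac{2D\log K}{\eta u}.$$
Finally, $(1-\eta/2)^{-1}\le1+\eta\le2$. ∎

By *validation* we mean computing candidates $g_1,\dots,g_K$ from the first $m_n$ observations and selecting one on the rest. If $\log K=O((\log n)^{5/4})$, Lemma 5.1 bounds the risk of validation by
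$$(1+\eta_n)E_P\min_j\ell_P(g_j)+o(\delta_n). \tag{5.2}$$
The remainder is $O((\log n)^{23/12}/n)$, uniformly in $P$ and in the candidates.

**Lemma 5.2.** *Let $I$ be the disjoint union of finite nonempty sets $I_n$, $n\ge n_1\ge1$, and let $B\subset\Omega=\{0,1\}^I$ be analytic. At least one of the following holds.*

(i) *There are probability measures $\nu_n$ on $I_n$ such that, for every $\omega\in B$, $\nu_n\{i:\omega_i=1\}\ge n^{-3}$ for infinitely many $n$.*

(ii) *There is a probability measure $\mu$ on a compact subset of $B$ such that, for every choice of $i_n\in I_n$, $\mu$-almost surely $\omega_{i_n}=0$ for all large $n$.*

**Proof.** For $f:I\to\mathbb R$ put
$$\|f\|_*^2=\sum_nn^{-2}\Big(\sum_{i\in I_n}|f_i|\Big)^2 .$$
The space where this is finite is an $\ell^2$ sum of finite-dimensional spaces, so it is reflexive. For $f\ge0$ write $f(\omega)=\sum_if_i\omega_i$, which is lower semicontinuous on $\Omega$. Call $f\ge0$ *admissible* for $A\subset\Omega$ if $f(\omega)\ge1$ on $A$, and set
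$$H(A)=\min\big\{1,\ \inf\{\|f\|_*:f\text{ admissible for }A\}\big\}.$$

The function $H$ is monotone. If $f$ is admissible for $A$, then $(1+\epsilon)f$ is admissible for the open set $\{\omega:(1+\epsilon)f(\omega)>1\}\supset A$. So $H(A)$ is the infimum of $H$ over open supersets of $A$.

Next let $A_j\uparrow A$ and $\sup_jH(A_j)<a<1$. Choose $f^j$ admissible for $A_j$ with $\|f^j\|_*\le a$. A subsequence converges weakly to some $g$ with $\|g\|_*\le a$. By Mazur's lemma there are convex combinations $g^j$ of $\{f^k:k\ge j\}$ with $\|g^j-g\|_*\le\epsilon2^{-j}$. Each $g^j$ is admissible for $A_j$. The function $|g|+\sum_j|g^j-g|$ dominates every $g^j$, so it is admissible for $A$, and its norm is at most $a+\epsilon$. Hence $H(A_j)\uparrow H(A)$.

These three properties make $H$ a capacity. Choquet's theorem (Kechris (1995, Theorem 30.13)) states that the capacity of an analytic set is the supremum of the capacities of its compact subsets.

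Suppose first that $H(B)=0$. Summing admissible functions of norms at most $2^{-j}$, $j\ge1$, gives $f\ge0$ with $\|f\|_*\le1$ and $f(\omega)=\infty$ on $B$. Since $\sum_{i\in I_n}f_i\le n$, there is a probability measure $\nu_n\ge f/n$ on $I_n$. For $\omega\in B$, divergence forces $\sum_{i\in I_n}f_i\omega_i\ge n^{-2}$ infinitely often. This gives (i).

Suppose instead that $H(B)>0$. Then $h=H(\Gamma)>0$ for some compact $\Gamma\subset B$. Let $\mathcal U$ be the convex set of finitely supported $f\ge0$ with $\|f\|_*\le1$. Each $f\in\mathcal U$ has $\min_\Gamma f(\omega)\le1/h$, since otherwise a multiple of $f$ would be admissible for $\Gamma$ with norm below $h$.

The map $(\mu,f)\mapsto\int f(\omega)\,d\mu$ is affine in each argument, and it is continuous in $\mu$ on the compact convex set of probability measures on $\Gamma$. By the minimax theorem of Fan (1953), $\min_\mu\sup_f=\sup_f\min_\mu$. So one $\mu$ satisfies $\int f(\omega)\,d\mu\le1/h$ for all $f\in\mathcal U$.

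Given $i_n\in I_n$, one half of the indicator of $\{i_n:n\le N\}$ belongs to $\mathcal U$ for every $N$. Thus $\sum_n\mu(\omega_{i_n}=1)\le2/h$, and (ii) follows from the Borel–Cantelli lemma. ∎

**Proof of Theorem 2.1.** The alternatives exclude each other, so it suffices to prove that one holds.

Write $\mathcal P$ as an increasing union of totally bounded sets $\mathcal K_n$. By (5.1), the functions $P\mapsto R_{m_n}(T,P)$, as $T$ varies, are uniformly bounded and equi-Lipschitz. They therefore form a totally bounded family in the sup norm on $\mathcal K_n$. So, for each large $n$, there is a finite family $\{S_i:i\in I_n\}$ of rules based on $m_n$ observations such that every $T$ has some $i\in I_n$ with
$$\sup_{P\in\mathcal K_n}|R_{m_n}(T,P)-R_{m_n}(S_i,P)|\le1/n. \tag{5.3}$$

Let $F=(\mathcal P\times[0,2]^{\mathbb N})\setminus W$. Define a Borel map $\omega:F\to\Omega$ by
$$\omega_i(P,r)=1\big\{(1+\eta_n)R_{m_n}(S_i,P)+\delta_n/2\le r_n\big\},\qquad i\in I_n .$$
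Its image $B$ is analytic, and we apply Lemma 5.2.

*Case* (i). Define $T^*_n$ by drawing $n^4$ indices independently from $\nu_n$ and validating among the corresponding rules $S_i$. Average out the randomization.

Fix $(P,r)\in F$. For infinitely many $n$, the draws include an index with $\omega_i(P,r)=1$, except with probability at most $(1-n^{-3})^{n^4}\le e^{-n}$. Applying (5.2) conditionally on the draws gives, for infinitely many $n$,
$$R_n(T^*,P)\le r_n-\delta_n/2+o(\delta_n)+2e^{-n}<r_n. \tag{5.4}$$
If $T^*$ failed to have $W$ at some $P$, then $(P,r)\in F$ for $r_n=R_n(T^*,P)$. This contradicts (5.4). So (a) holds.

*Case* (ii). By the Jankov–von Neumann theorem (Kechris (1995, Theorem 18.1)), the Borel map $\omega:F\to B$ has a universally measurable right inverse. Use it to carry $\mu$ to a probability measure $\tilde\mu$ on $F$, and let $\Pi$ be the $P$-marginal of $\tilde\mu$.

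Given an estimator $T$, choose $i_n$ by (5.3). For $\tilde\mu$-almost every $(P,r)$ and all large $n$, we have $P\in\mathcal K_n$ and $\omega_{i_n}(P,r)=0$. Therefore
$$r_n<(1+\eta_n)\{R_{m_n}(T,P)+1/n\}+\delta_n/2\le(1+\eta_n)R_{m_n}(T,P)+\delta_n .$$
If $T$ had $W$ at such a $P$, then A3 would give $(P,r)\in W$, contrary to $(P,r)\in F$. So (b) holds. ∎

**Proof of Theorem 2.2.** Given estimators $T^{(1)},T^{(2)},\dots$, let $T_n^*$ validate among the first $n$ of them. By (5.2) and A4, at every $P$,
$$\limsup_n\frac{R_n(T^*,P)}{s_n(P)}\le\inf_k\limsup_n\frac{R_n(T^{(k)},P)}{s_n(P)}. \tag{5.5}$$
Applied to a minimizing sequence, this shows that $V(\mathcal P)$ is attained. Applied to asymptotically minimax estimators for the sets $\mathcal P_k$, it gives "$\le$" in (2.2).

Conversely, let $T$ attain $V(\mathcal P)<a$. The sets
$$\mathcal P_k=\{P\in\mathcal P:R_n(T,P)\le as_n(P)\text{ for all }n\ge k\} \tag{5.6}$$
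cover $\mathcal P$ and have $M(\mathcal P_k)\le a$. This proves (2.2). The last assertion is Theorem 2.1 for the property $\limsup_nr_n/s_n(P)\le a$. ∎

**Proof of Theorem 2.3.** There are at most $n(4n+1)^{J^d}$ candidates, so (5.2) applies. The candidate with $k=1$ and $g=0$ gives (i).

For (ii), let $s_n$ have index $-a$. Fix $k$ and put $n'=\lfloor m_n/k\rfloor$, so that $s_{n'}/s_n\to k^a$. Let $A_J$ be the operator that averages over the cubes, and let $g$ be $-A_Jb_{n'}$ rounded to the grid. By independence of the blocks,
$$E\|\bar T_k+g-q_P\|^2\le\frac{v_{n'}}k+\big(\|b_{n'}-A_Jb_{n'}\|+1/n\big)^2 .$$
The contractions $A_J$ converge strongly to the identity, hence uniformly on compact sets. The last term is therefore $o(s_n)$. Truncation does not increase the error, so (2.1) and (5.2) give
$$\limsup_n\frac{R_n(\widetilde T,P)}{s_n}\le\frac{C_0}2\,k^{a-1}\limsup_n\frac{v_n}{s_n}.$$
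Let $k\to\infty$. ∎

**Proof of Theorem 2.4.** We first show, by the classical entropy method (Birgé (1983)), that for every nonempty $A\subset\mathcal G$,
$$C^{-1}e_\kappa(A)^{2/(2+\kappa)}\le M(\mathcal N(A))\le M(\mathcal F(A))\le Ce_\kappa(A)^{2/(2+\kappa)}. \tag{5.7}$$

If $e_\kappa(A)<\zeta<\infty$, minimize the check loss of all $n$ observations over a smallest $\epsilon_n$-net of $A$, where $\epsilon_n=(\zeta/n)^{1/(2+\kappa)}$. By (2.1) and Lemma 5.1 with $\eta=1$, the risk is at most $(C_0+4D)\epsilon_n^2$ for large $n$. This is the upper bound.

For the lower bound, suppose $M(\mathcal N(A))<a<\infty$ and put $a'=2a/c_0$. Some estimator has $E\|T_n-q\|^2\le a's_n$ for all $q\in A$ and all $n$ beyond some $n_2$. Given $\epsilon\le2$, let $n$ be the least integer with $n\ge n_2$ and $a's_n\le\epsilon^2/8$.

Take $K$ points of $A$, more than $\epsilon$ apart, in a ball of radius $2\epsilon$ centered in $A$. By Markov's inequality, the point nearest to $T_n$ is the true one with probability at least $1/2$. Each $n$-sample divergence from the center is at most $2n\epsilon^2$. Fano's inequality gives $\log K\le4n\epsilon^2+2\log2$. Consequently
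$$\log N(\epsilon,A)\le\log N(2\epsilon,A)+4(8a')^{1+\kappa/2}\epsilon^{-\kappa}+C',$$
where $C'$ depends only on $n_2$. Since $N(\epsilon,A)=1$ for $\epsilon\ge2$, summing over dyadic scales gives
$$e_\kappa(A)\le4(8a')^{1+\kappa/2}/(1-2^{-\kappa}).$$
This proves (5.7).

Now (2.3) follows from (5.7), (2.2) and $V(\mathcal N(\mathcal Q))\le V(\mathcal P)\le V(\mathcal F(\mathcal Q))$. Because $V(\mathcal P)$ is attained, (ii) and (iii) are equivalent. Statement (ii) implies (i) by (2.1), and (i) implies (ii) by Theorem 2.3(ii). ∎

The results of Section 3 need two more lemmas.

**Lemma 5.3.** *Let $A\subset\mathcal G$, $0<\lambda\le1$, and $f+\lambda A\subset\mathcal G$. For every estimator $T'$ there is an estimator $T$ with*
$$R_n(T,P_q)\le\gamma(\lambda)R_n(T',P_{f+\lambda q})\qquad\text{for all }q\in A\text{ and all }n.$$
*Here $\gamma(\lambda)<\infty$ depends only on $\lambda$ and $\tau$, and $\gamma(\lambda)\to1$ as $\lambda\to1$.*

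**Proof.** Put $Y_t'=f(X_t)+\lambda Y_t+\xi_t$, with independent $\xi_t\sim N(-(1-\lambda)z_\tau,1-\lambda^2)$. Then $(X_t,Y_t')$ has law $P_{f+\lambda q}$. Apply $T'$ to these data, and let $T$ be $(T'-f)/\lambda$ truncated to $[-1,1]$.

In the normal model $\ell_{P_q}(g)=\int\psi(g-q)$, where $\psi(u)=\int_0^u(u-y)\Phi'(y+z_\tau)\,dy$. Truncation reduces this loss. So we may take $\gamma(\lambda)=\sup_{0<|u|\le2}\psi(u/\lambda)/\psi(u)$. The claims about $\gamma$ hold because $\psi(u)/u^2$ extends to a positive continuous function. ∎

**Lemma 5.4.** *Let $\beta\ge1$ be an integer, let $\mathcal Z\subset\mathbb R^d$ be a cube, and let $\zeta>0$. The functions on $\mathcal Z$ with Lipschitz derivatives of order $\beta-1$ form a countable union of sets, each of sup-norm $\epsilon$-entropy at most $\zeta\epsilon^{-d/\beta}$ for small $\epsilon$.*

**Proof.** These functions lie in the Sobolev space $W^{\beta,d+1}(\mathcal Z)$. By Birman and Solomjak (1967), a ball of radius $R$ in that space has sup-norm $\epsilon$-entropy at most $C(R/\epsilon)^{d/\beta}$ for small $\epsilon$. The space is separable, so countably many balls of any given radius cover it. Take $R$ small. ∎

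**Proof of Theorem 3.1.** Write $\mathcal H=\mathcal H(\beta,L)$, and write $M(A)$ for $M(\mathcal N(A))$. The $L^2$ entropy of $\mathcal H$ has exact order $\epsilon^{-d/\beta}$ (see Yang and Barron (1999)), so $0<M<\infty$ by (5.7). Part (i) follows from Lemma 5.4 and Theorem 2.4 with $\kappa=d/\beta$.

For (ii), let $\alpha<1$. The set $\mathcal H$ is compact in $C^l$, so its $C^l$ and $L^2$ topologies agree. We show that every nonempty relatively open subset of $\mathcal H$ has minimax constant $M$.

*Step 1.* Validation between two estimators gives $M(A\cup A')=\max\{M(A),M(A')\}$. By compactness, there is a $q_0\in\mathcal H$ all of whose relative neighborhoods $O$ have $M(O)=M$.

*Step 2.* For $q\in\mathcal H$ and $0<t<1$, put $q^t(x)=\int q((1-t)x+tu)\phi(u)\,du$, where $\phi$ is a smooth density supported in the interior of $\mathcal X$. Then $q^t$ is smooth, belongs to $\mathcal H$, and tends to $q$ in $C^l$ as $t\to0$.

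Let $[f]_h$ be the supremum defining $[f]$, restricted to $|x-x'|=h$. We have $[f]_h\le2\|f\|_{C^l}h^{-\alpha}$. Since $\alpha<1$, we also have $[f]_h\to0$ as $h\to0$ when $f$ is smooth.

Fix $\epsilon>0$ and an integer $K\ge2L/\epsilon$. Starting from $h_0=1$, choose in turn smooth $g_j\in\mathcal H$ and $0<h_j<h_{j-1}$, for $j=1,\dots,K$, such that
$$\|g_j-q_0\|_{C^l}\le\epsilon,\qquad [g_j-q_0]_h\le\epsilon\ \text{ for }h\ge h_{j-1},\qquad [g_j]_h\le\epsilon\ \text{ for }h\le h_j .$$
Choose a relative neighborhood $O$ of $q_0$ on which $\|q-q_0\|_{C^l}\le\epsilon$ and $[q-q_0]_h\le\epsilon$ for $h\ge h_K$.

For $q\in O$, the quantity $[q-g_j]_h$ is at most $2\epsilon$ if $h\ge h_{j-1}$, at most $L+\epsilon$ if $h\le h_j$, and always at most $2L$. Each $h$ lies in $(h_j,h_{j-1})$ for at most one $j$. Hence $g=K^{-1}\sum_jg_j$ satisfies
$$\|q-g\|_{C^l}\le2\epsilon,\qquad [q-g]\le L+3\epsilon\qquad\text{for all }q\in O. \tag{5.8}$$
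Averaging over scales in this way is familiar from the theory of little Hölder spaces; compare Kalton (2004).

*Step 3.* Let $O'\subset\mathcal H$ be nonempty and relatively open. It contains a smooth $f$ with $\|f\|_\infty<1$ and $[f]<L$, namely $(1-t)q^t$ for some $q\in O'$ and small $t$. Fix $\lambda<1$, and choose $h_*>0$ with $[f]_h\le(1-\lambda)L/2$ for $h\le h_*$.

For $q\in O$, put $q'=f+\lambda(q-g)$. By (5.8), $\|q'-f\|_{C^l}\le2\epsilon$ and
$$[q']_h\le\tfrac12(1-\lambda)L+\lambda(L+3\epsilon)\ \text{ for }h\le h_*,\qquad [q']_h\le[f]+4\epsilon h_*^{-\alpha}\ \text{ for }h>h_* .$$
If $\epsilon$ is small enough, then $q'\in O'$ for all $q\in O$. Lemma 5.3 gives $M=M(O)\le\gamma(\lambda)M(O')$. Letting $\lambda\to1$ yields $M(O')=M$.

*Step 4.* If $V<a$, the sets (5.6) form a countable closed cover of $\mathcal H$. By Baire's theorem one of them has nonempty interior, so $M\le a$. Hence $M\le V$, and $V\le M$ by (2.2). The prior is supplied by Theorem 2.2. ∎

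**Proof of Theorem 3.2.** (i) By Theorem 2.4 with $\kappa=d/2$, it suffices to show $e^*_{d/2}=0$ for the convex $L$-Lipschitz functions in $\mathcal G$, for each integer $L$. Extend such a $q$ to the convex $L$-Lipschitz function $y\mapsto\min_{x\in\mathcal X}\{q(x)+L|y-x|\}$ on $\mathbb R^d$. Its Moreau envelope
$$u_q(z)=\min_y\{q(y)+|z-y|^2/2\}$$
has a Lipschitz gradient. With $\mathcal Z=[-L,1+L]^d$,
$$q(x)=\max_{z\in\mathcal Z}\{u_q(z)-|z-x|^2/2\},\qquad x\in\mathcal X .$$
Here "$\ge$" follows from the definition of $u_q$, and equality holds when $z-x$ is a subgradient of the extension at $x$. Thus $\|q-q'\|_\infty\le\sup_{\mathcal Z}|u_q-u_{q'}|$. Lemma 5.4 with $\beta=2$, applied to the envelopes, gives the claim.

(ii) The closed sets $\{q\in\mathcal Q:R_n(T,P_q)\le kt_n\text{ for all }n\}$, $k\ge1$, cover $\mathcal Q$. By Baire's theorem one of them contains a relative neighborhood of some $q_1$. Since $\mathcal Q$ is bounded and convex, that neighborhood contains $(1-\lambda)q_1+\lambda\mathcal Q$ for small $\lambda>0$. Apply Lemma 5.3. ∎

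**Proof of Theorem 4.1.** Put $s_n=n^{-4/(d+4)}$ and $h=kn^{-1/(d+4)}$. Write $r_n(T,q)$ for the mean squared error at $x_0$.

Take a bounded, compactly supported kernel $K$ with integral one and vanishing first and second moments. Let $T_n^{(k)}(x_0)$ be
$$\frac1{nh^d}\sum_{t=1}^nK\Big(\frac{X_t-x_0}h\Big)(Y_t+z_\tau),$$
truncated to $[-1,1]$. Before truncation, its bias is $o(h^2)$ at each $q\in\mathcal Q_2$ and its variance is at most $C/(nh^d)$, with $C$ independent of $q$ and $k$. So $\limsup_nr_n(T^{(k)},q)/s_n\le Ck^{-d}$.

Given a prior $\Pi$, choose $N_1<N_2<\cdots$ with
$$\Pi\Big\{\sup_{n\ge N_k}r_n(T^{(k)},q)/s_n>2Ck^{-d}\Big\}\le2^{-k},$$
and use $T^{(k)}$ for $N_k\le n<N_{k+1}$. The Borel–Cantelli lemma proves the first assertion.

Now suppose that some $T$ has $r_n(T,q)=o(s_n)$ at every $q\in\mathcal Q_2$. Baire's theorem in the $C^2$ norm gives a closed ball in $\mathcal Q_2$, with center $q_0$ and radius $\epsilon\le1$, on which $r_n(T,q)\le s_n$ for all $n$ beyond a fixed index. Let $\phi$ be smooth and compactly supported, with $\|\phi\|_{C^2}\le1$ and $\phi(0)>0$. For fixed $k$ and large $n$, the function
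$$q_n(x)=q_0(x)+\epsilon h^2\phi((x-x_0)/h)$$
lies in this ball.

Under $P_{q_0}^n$, the likelihood ratio of $P_{q_n}^n$ has second moment
$$\Big(\int e^{(q_n-q_0)^2}dx\Big)^n\le\exp(2n\|q_n-q_0\|^2)=O(1).$$
By the Cauchy–Schwarz inequality, $E_{P_{q_n}}|T_n(x_0)-q_0(x_0)|=o(\sqrt{s_n})$. Since $q_n(x_0)-q_0(x_0)=\epsilon k^2\phi(0)\sqrt{s_n}$, we obtain
$$r_n(T,q_n)\ge\{\epsilon^2k^4\phi(0)^2-o(1)\}s_n .$$
For large $k$ this contradicts $r_n(T,q_n)\le s_n$. ∎
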